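# Realizing an Optimal Value Function with N Pieces by a Linear or Quadratic Program with O(√N) Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value of a convex quadratic program, as a function of one parameter in the right-hand side, is convex and piecewise quadratic. We ask how large a program must be to produce a prescribed function of this kind. We prove that every such function with $N$ pieces is the optimal value function of a program with $O(\sqrt N)$ variables and real data, whose objective is linear except for the square of one variable. The representation is exact, and the constant is independent of the lengths, slopes and curvatures of the pieces. For a piecewise linear function the program is linear. The order $\sqrt N$ is necessary when the breakpoints are algebraically independent. The same results hold for a parameter in the objective. As a special case, every convex $N$-gon has extension complexity $O(\sqrt N)$.

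**Key words:** Parametric Programming, Optimal Value Function, Extended Formulations, Nonnegative Rank

---

## 1 Introduction

We consider the parametric convex quadratic programming (QP) problem

$$(QP_\lambda)\qquad \min\left\{c^Tx+\tfrac12x^TQx\;:\;Ax=b+\lambda\Delta b,\ x\ge0\right\},$$

where $x\in\mathbb R^n$, $\lambda\in\mathbb R$, the matrix $A$ has full row rank and $Q$ is symmetric positive semidefinite. For $Q=0$ this is a linear programming (LP) problem. We say that $(QP_\lambda)$ *realizes* a function $f$ if its optimal value is $f(\lambda)$ for every real $\lambda$, with the value $\infty$ in case of infeasibility.

A function $f:\mathbb R\to\mathbb R\cup\{\infty\}$ is *convex piecewise quadratic with $N$ pieces* if it is convex and its domain is the union of $N$ closed intervals, on each of which $f$ is a polynomial of degree at most two. The intervals may be unbounded, and we assume that the domain has more than one point. A *breakpoint* is an interior point of the domain that has no neighbourhood on which $f$ is a single polynomial.

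Berkelaar, Roos and Terlaky [2] use optimal partitions to show that optimal value functions have this form, and they compute the pieces one after another. Conversely, each such function is realized by a separable program with $O(N)$ variables: one introduces a variable for the part of each piece that has been traversed. Some functions need far fewer, since Murty [8] gave linear programs with exponentially many pieces. This raises the question of how many variables suffice for *every* function with $N$ pieces. We show that the answer is $\Theta(\sqrt N)$, and that a matrix $Q$ of rank one is enough, even when all $N$ curvatures are unrelated.

The closest earlier work concerns piecewise linear functions, for which our question is equivalent, up to a constant factor, to the extension complexity of polygons. Ben-Tal and Nemirovski [1] described regular $N$-gons with $O(\log N)$ inequalities. Fiorini, Rothvoß and Tiwary [4] showed that generic $N$-gons need $\Omega(\sqrt N)$. Shitov [10] proved the upper bound $O(N^{2/3})$, which is the best bound for arbitrary polygons that we know of. Kwan, Sauermann and Zhao [6] obtained $O(\sqrt N)$ for polygons inscribed in a circle. For functions with quadratic pieces we know of no earlier general bound below $O(N)$. Algebraic representations of piecewise linear-quadratic functions are discussed by Cui et al. [3]. Inverse parametric programming, as in Hempel et al. [5], prescribes the optimal solution instead of the optimal value.

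We borrow three ideas. The passage from a nonnegative factorization to a program is that of Yannakakis [11]. From [6, 10] we take the plan of cutting the curve into about $\sqrt N$ blocks and letting one variable serve a constraint in many blocks at once. As in [6], this requires a compatible rescaling of these constraints. The lower bound is the transcendence argument of [4].

Two further ingredients make the general result possible. The first is a selection of blocks that can be rescaled on any convex curve. The second is a way of folding the quadratic pieces into one variable, which keeps the slacks nearly monotone however much the sizes of the pieces differ.

The paper is organized as follows. Section 2 illustrates folding by an example. Section 3 reduces the problem to the factorization of a matrix of rank at most four. Section 4 selects the blocks, and Section 5 constructs the factorization. Section 6 contains the main theorems.

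## 2 Folding a Parabola - An Example

**Example 1** Consider

$$\min\left\{2x_2+\tfrac12x_1^2\;:\;x_1+2x_2=\lambda,\ x_1+x_2+x_3=1,\ x\ge0\right\}.$$

The optimal solutions $x$ and the dual slacks $s$ are as follows.

| | $x$ | $s$ | $f(\lambda)$ |
|---|---|---|---|
| $0<\lambda\le1$ | $(\lambda,\ 0,\ 1-\lambda)$ | $(0,\ 2-2\lambda,\ 0)$ | $\frac12\lambda^2$ |
| $1\le\lambda<2$ | $(2-\lambda,\ \lambda-1,\ 0)$ | $(0,\ 0,\ 2\lambda-2)$ | $\frac12\lambda^2$ |

The squared variable $x_1$ rises from zero and returns to zero. At $\lambda=1$ the concave kink of $\frac12x_1^2$ is cancelled by the convex kink of the linear term. $\diamond$

The optimal partition changes at $\lambda=1$, although $f$ is one polynomial. Thus a transition-point in the sense of [2] need not be a breakpoint, and Theorem 55 of [2] does not hold as stated. We make systematic use of such invisible transition-points. Since the squared variable is back at zero at the end of a piece, it can be used again for the next piece, with a different speed.

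## 3 Optimal Value Functions and Nonnegative Factorizations

In Sections 3 to 5, $f$ is a fixed convex piecewise quadratic function with $N$ pieces.

### 3.1 The graph of the subdifferential

The set $\Gamma=\{(\lambda,p):p\in\partial f(\lambda)\}$ is a polygonal line, unbounded in both directions, along which both coordinates are nondecreasing (see [9, Chapters 10 and 12]). Its corners are called *vertices*. If there are no corners, we declare one point to be a vertex. So $\Gamma$ consists of two rays and a bounded part $\Gamma_0$ with $M\le2N$ *segments*, and consecutive segments are not parallel.

We write $\sigma,\tau,\dots$ for points of $\Gamma$, ordered along $\Gamma$, and $\lambda(\tau),p(\tau)$ for the coordinates of $\tau$. Define

$$D(\sigma,\tau):=f(\lambda(\tau))-f(\lambda(\sigma))-p(\sigma)\big(\lambda(\tau)-\lambda(\sigma)\big)\ \ge0.$$

For any three points, direct expansion gives

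$$D(\sigma,\tau)=D(\sigma,o)+D(o,\tau)+\big(p(o)-p(\sigma)\big)\big(\lambda(\tau)-\lambda(o)\big).\tag{1}$$

The last term is nonnegative if $o$ lies between $\sigma$ and $\tau$. To an interval $J=[\sigma,\tau]$ of $\Gamma$ we assign a length, a height and two areas:

$$L(J):=\lambda(\tau)-\lambda(\sigma),\qquad H(J):=p(\tau)-p(\sigma),\qquad F(J):=D(\sigma,\tau),\qquad G(J):=D(\tau,\sigma).$$

We abbreviate $L([\sigma,\tau])$ to $L[\sigma,\tau]$, and likewise for the others. One has $F+G=LH$. By (1), all four quantities are superadditive on adjacent intervals, and hence monotone under inclusion. Moreover, if $J'$ and $J''$ are subintervals of $J$, with $J'$ to the left of $J''$, then

$$F(J)\ge H(J')L(J''),\qquad G(J)\ge L(J')H(J'').\tag{2}$$

Replacing $f(\lambda)$ by $f(-\lambda)$ is called *reflection*. It reverses the order of $\Gamma$, preserves $D$, $L$ and $H$, and interchanges $F$ and $G$.

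### 3.2 Folding functions

On each segment or ray, let $\xi$ be the nondecreasing affine function that vanishes at the first vertex and satisfies

$$D(\sigma,\tau)=\tfrac12\big(\lambda(\sigma)-\lambda(\tau)\big)\big(p(\sigma)-p(\tau)\big)=\tfrac12\big(\xi(\sigma)-\xi(\tau)\big)^2.$$

On a segment $S$ it runs from $0$ to the *amplitude* $\sqrt{L(S)H(S)}$. It vanishes identically if the segment or ray is horizontal or vertical.

Divide each segment into finitely many intervals, called *cells*, and regard each ray as one cell. The endpoints of the cells are called *nodes*. A *folding function* is a continuous function $v:\Gamma\to[0,\infty)$ that vanishes at the vertices and has the form $\pm\xi+\text{constant}$ on each cell. Its *slack* is

$$R(\sigma,\tau):=D(\sigma,\tau)-\tfrac12\big(v(\sigma)-v(\tau)\big)^2.$$

**Lemma 1** The slack has the following properties.

(i) If $o$ is a vertex between $\sigma$ and $\tau$, in either order, then

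$$R(\sigma,\tau)=R(\sigma,o)+R(o,\tau)+\big(p(o)-p(\sigma)\big)\big(\lambda(\tau)-\lambda(o)\big)+v(\sigma)v(\tau),$$

and all four terms are nonnegative.

(ii) One has $0\le R\le D$, and $R(\sigma,\tau)=D(\sigma,\tau)$ if $\sigma$ and $\tau$ are vertices. Within one segment, $R(\sigma,\tau)$ is symmetric and does not decrease when $\sigma$ and $\tau$ move apart.

(iii) There are functions $t$ and $r$, affine on each cell, such that

$$R(\sigma,\tau)=t(\tau)-p(\sigma)\lambda(\tau)+v(\sigma)v(\tau)+r(\sigma).$$

**Proof:** The identity in (i) follows from (1) and $v(o)=0$. Within a segment or ray, $2R$ is the product of the increments of the nondecreasing functions $\xi+v$ and $\xi-v$. This gives symmetry, monotonicity and nonnegativity there. Nonnegativity in general follows from the identity in (i), by induction on the number of vertices between $\sigma$ and $\tau$. The rest of (ii) is clear.

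For (iii), take

$$t:=f(\lambda)-\tfrac12v^2,\qquad r:=p\lambda-f(\lambda)-\tfrac12v^2.$$

In an affine parametrization of a cell, each of $f(\lambda)$, $p\lambda-f(\lambda)$ and $\frac12v^2$ has second derivative $\lambda'p'$. $\square$

### 3.3 From a factorization to a program

The *slack matrix* is the restriction of $R$ to pairs of nodes, with rows indexed by $\sigma$ and columns by $\tau$. The *nonnegative rank* of a matrix is the least number of nonnegative vectors that generate a cone containing all its rows.

**Lemma 2** If the slack matrix of some folding function has nonnegative rank at most $k$, then $f$ is realized by a program with at most $k+11$ variables and objective $c^Tx+\frac12x_1^2$. If $f$ is piecewise linear, then it is realized by a linear program of at most this size.

**Proof:** By Lemma 1(iii), $R$ is affine in each argument on each cell. So the factorization extends by interpolation to $\Gamma_0\times\Gamma_0$. On a ray, a nonnegative affine function is a nonnegative combination of $1$ and the distance to the vertex. Hence each ray adds at most two terms for each argument, and we obtain

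$$R(\sigma,\tau)=s(\sigma)^Tz(\tau),\qquad s,z:\Gamma\to\mathbb R^{k+8}_+.$$

Consider the problem of minimizing $\theta+\frac12u^2$ over $\theta\in\mathbb R$, $u\ge0$ and $z\ge0$, subject to

$$\theta-p(\sigma)\lambda+v(\sigma)u+r(\sigma)=s(\sigma)^Tz\qquad\text{for all }\sigma\in\Gamma.\tag{3}$$

If $\lambda=\lambda(\tau)$, then $(\theta,u,z)=(t(\tau),v(\tau),z(\tau))$ is feasible and has objective value $f(\lambda)$. On the other hand, the left-hand side of (3) is nonnegative at every feasible point. Substituting $r$, we find

$$\theta+\tfrac12u^2\ \ge\ f(\lambda(\sigma))+p(\sigma)\big(\lambda-\lambda(\sigma)\big)+\tfrac12\big(u-v(\sigma)\big)^2.$$

The supremum of the first two terms over $\sigma$ is $f(\lambda)$. This includes the value $\infty$ outside the domain, because a finite endpoint of the domain gives a vertical ray of $\Gamma$. So the optimal value is $f(\lambda)$ for all $\lambda$.

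Keep a maximal independent set of the equations (3), viewed as equations in $(\lambda,\theta,u,z)$, and write $\theta$ as a difference of two nonnegative variables. The resulting matrix $A$ has full row rank, since otherwise the equations would fix $\lambda$. If $f$ is piecewise linear, then $v=0$ and $u$ can be deleted. $\square$

## 4 Regular Families of Blocks

In this section we partition $\Gamma_0$ into families of intervals that are well separated in a suitable sense. Only $L$, $H$, $F$ and $G$ are used. The folding function will be chosen afterwards. From now on

$$\varepsilon:=1/36.$$

### 4.1 Frames

A *block* is an interval of $\Gamma_0$ that consists of at least two whole segments. Since consecutive segments are not parallel, a block has positive length and height.

A *frame* for a block $I$ consists of blocks $J_0,J_1,J_2$ such that $J_0,I,J_1,J_2$ are consecutive, in this order, and one of the following conditions holds.

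- **Type 1:** $L(I)H(I)\le\varepsilon\min\{H(J_1)L(J_2),\ L(J_1)H(J_2)\}$.
- **Type 2:** $L(J_0)\ge L(I)+L(J_1)$, $\ H(I)\le\varepsilon H(J_2)$, and $F(I)\le\varepsilon L(J_1)H(J_2)$.
- **Type 3:** $H(J_0)\ge H(I)+H(J_1)$, $\ L(I)\le\varepsilon L(J_2)$, and $G(I)\le\varepsilon H(J_1)L(J_2)$.

A family of blocks is *right regular* if its blocks have frames of one and the same type, and the intervals $J_0\cup I\cup J_1\cup J_2$ have disjoint interiors. A single block also counts as a right regular family. A family is *regular* if it is right regular, or becomes so after reflection.

**Lemma 3** There is an absolute constant $c_0>0$ such that any $K\ge1$ blocks with disjoint interiors contain a regular family of at least $c_0K$ blocks.

**Proof:** By Ramsey's theorem there is an integer $K_0$ such that every colouring of the triples of a $K_0$-element set with 16 colours has a monochromatic subset of 29 elements. Take $c_0=1/(12K_0)$. If $K<K_0$, a single block suffices.

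Consider $K_0$ successive blocks of the given collection, and their left endpoints. Colour a triple $y<y'<y''$ of these points by recording, for each $\phi\in\{L,H,F,G\}$, whether $\phi[y,y']\le\phi[y',y'']$. Let $y_0<\dots<y_{28}$ be monochromatic, and put $P_k=[y_{7k-7},y_{7k}]$ for $k=1,\dots,4$.

Suppose that the inequality holds for $\phi$. For $i<j<28$, superadditivity gives $\phi[y_i,y_{j+1}]\ge2\phi[y_i,y_j]$. Therefore

$$\phi(P_{k+1})\ge\phi[y_{7k+6},y_{7k+7}]\ge\phi[y_{7k-7},y_{7k+6}]\ge64\,\phi(P_k).$$

We then say that $\phi$ *increases*. If the inequality fails, the same argument read from right to left gives $\phi(P_k)\ge64\,\phi(P_{k+1})$, and we say that $\phi$ *decreases*.

Reflection interchanges increase and decrease, and it interchanges $F$ and $G$. So, after a reflection if necessary, we are in one of three cases:

1. $L$ and $H$ increase;
2. $H$ and $F$ increase, and $L$ decreases;
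3. $L$ and $G$ increase, and $H$ decreases.

The interval $P_2$ contains a block $I$ of the collection. Let $J_0$ be the part of $P_1\cup P_2$ to the left of $I$, let $J_1$ be the part of $P_2\cup P_3$ to the right of $I$, and let $J_2=P_4$.

In case 1 this is clearly a frame of type 1. In case 2 we have

$$L(J_0)\ge L(P_1)\ge L(P_2)+L(P_3)\ge L(I)+L(J_1),\qquad H(I)\le\varepsilon H(P_4),$$

$$F(I)\le F(P_2)\le\varepsilon F(P_3)\le\varepsilon L(P_3)H(P_3)\le\varepsilon L(J_1)H(J_2).$$

So the frame has type 2. Interchanging $L$ with $H$ and $F$ with $G$ shows that case 3 gives type 3.

Apply this to $\lfloor K/K_0\rfloor\ge K/(2K_0)$ disjoint groups of successive blocks. The resulting frames do not overlap, and at least one sixth of them have the same type and orientation. $\square$

### 4.2 Partitioning the curve

The *cost* of a family is $K+q$, where $K$ is the number of its blocks and $q$ is the largest number of segments in one of them.

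**Lemma 4** If $M\ge4$, then $\Gamma_0$ can be cut into blocks, and these can be grouped into regular families, such that the total cost is $O(\sqrt M)$.

**Proof:** Let $4^k\le M<4^{k+1}$, and cut $\Gamma_0$ into $2^k$ blocks of nearly equal size. We proceed in stages $j=k,k-1,\dots,1$. At the start of stage $j$ there are at most $2^j$ unassigned blocks, each having between $2^j$ and $2^{j+2}$ segments.

If $j\ge2$, use Lemma 3 to remove regular families until at most $2^{j-2}$ blocks remain. The number of families needed is bounded by an absolute constant, and each costs at most $5\cdot2^j$. Then cut each remaining block into two nearly equal parts. This gives the situation required at stage $j-1$. At stage 1, make each remaining block a family.

The total cost is $O(\sum_{j\le k}2^j)=O(\sqrt M)$. $\square$

The frames of one family may overlap blocks of other families. This will do no harm.

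## 5 Factorizing the Slack Matrix

In this section we fix a partition as in Lemma 4 and choose a folding function adapted to it. We then bound the nonnegative rank of the rows belonging to each family.

### 5.1 The choice of the folding function

Let $I$ be a block in a right regular family, and let $a_1,a_2,\dots$ be the amplitudes of its segments from left to right. Put $Y_1=0$ and $Y_k=\max_{j<k}a_j$ for $k>1$. On the $k$-th segment define

$$v:=\operatorname{dist}(\xi,Z_k),\qquad Z_k:=\{0,\ \min(Y_k,a_k),\ a_k\}.$$

So a segment usually carries one tooth, as in Example 1. A segment that is larger than all its predecessors in the block first repeats the largest earlier amplitude, and a second tooth takes up the rest.

On the blocks of the other families we apply this rule after reflection. On the rays we put $v=|\xi|$. This defines a folding function, and a block with $q$ segments contains at most $4q+1$ nodes.

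The extra tooth is what makes the following lemma true.

**Lemma 5** Let $I=[o,e]$ be a block of a right regular family, and let $o\le\sigma\le\tau\le e$. Then

$$R(\sigma,\tau)\le\tfrac32R(o,\tau),\qquad R(\tau,\sigma)\le\tfrac32R(\tau,o).$$

**Proof:** Let $\tau$ lie on the $k$-th segment, and let $o'$ be the left endpoint of that segment. If $\sigma$ lies on the same segment, Lemma 1 gives $R(\sigma,\tau)\le R(o',\tau)\le R(o,\tau)$.

Suppose that $\sigma$ lies on an earlier segment, and write $Y=Y_k$. Then $v(\sigma)\le Y/2$. The interval $[o,o']$ contains a segment of amplitude $Y$, so $R(o,o')=F[o,o']\ge\frac12Y^2$. By Lemma 1(i),

$$R(o,\tau)\ge\tfrac12Y^2+\tfrac12\big(\xi(\tau)^2-v(\tau)^2\big).$$

If $\xi(\tau)\le Y$, then $v(\tau)\le Y/2$ and $v(\tau)\le\xi(\tau)$. If $\xi(\tau)>Y$, then $\xi(\tau)\ge Y+v(\tau)$. In both cases we get $R(o,\tau)\ge Yv(\tau)$. Consequently

$$R(\sigma,\tau)\le D(o,\tau)-\tfrac12v(\tau)^2+v(\sigma)v(\tau)\le R(o,\tau)+\tfrac12Yv(\tau)\le\tfrac32R(o,\tau).$$

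The second inequality is proved by reversing the arguments of $R$ and $D$ throughout, and using $G[o,o']\ge\frac12Y^2$. $\square$

### 5.2 Slacks within a block and between blocks

For an interval $I=[o,e]$ whose endpoints are vertices, let $\mathcal C(I)$ be the cone generated by the six nonnegative functions

$$1,\qquad v,\qquad L[o,\cdot],\qquad L[\cdot,e],\qquad R(o,\cdot),\qquad R(e,\cdot)$$

on $I$. We write $\phi\succeq\psi$ on $I$ if $\phi-\psi\in\mathcal C(I)$. Lemma 1(i) shows that, on $I$,

$$R(\sigma,\cdot)\succeq R(\sigma,o)+R(o,\cdot)+H[\sigma,o]\,L[o,\cdot]\qquad\text{if }\sigma\le o,\tag{4}$$

$$R(\sigma,\cdot)\succeq R(\sigma,e)+R(e,\cdot)+H[e,\sigma]\,L[\cdot,e]\qquad\text{if }\sigma\ge e.\tag{5}$$

In particular, $R(\sigma,\cdot)\in\mathcal C(I)$ in both cases.

Now let $I_i=[o_i,e_i]$, $i=1,\dots,K$, be a right regular family with $K\ge2$, listed from left to right. Let $J_0^i,J_1^i,J_2^i$ be the frame of $I_i$, and let $z_i$ be the right endpoint of $J_1^i$. Table 1 defines a number $W_i>0$, and functions $\nu,\kappa>0$ and $w,h\ge0$ on $I_i$.

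*Table 1: Normalizations on the block $I_i$*

| Type | $W_i$ | $\nu(\sigma)$ | $\kappa(\tau)$ | $w(\sigma)$ | $h(\tau)$ |
|---|---|---|---|---|---|
| 1 | $\min\{H(J^i_1)L(J^i_2),\,L(J^i_1)H(J^i_2)\}$ | $1$ | $1$ | $R(\sigma,o_i)$ | $R(o_i,\tau)$ |
| 2 | $H(J^i_2)$ | $1$ | $L[\tau,z_i]$ | $H[o_i,\sigma]$ | $R(o_i,\tau)/\kappa(\tau)$ |
| 3 | $L(J^i_2)$ | $H[\sigma,z_i]$ | $1$ | $R(\sigma,o_i)/\nu(\sigma)$ | $L[o_i,\tau]$ |

In each case $\kappa$ and $\kappa h$ belong to $\mathcal C(I_i)$. For $j<i$ put

$$T_{ji}:=\max_{j\le k<i}W_k.$$

**Lemma 6** The following estimates hold.

(a) If $\sigma,\tau\in I_i$, then $R(\sigma,\tau)\le\nu(\sigma)\kappa(\tau)\min\{\varepsilon W_i,\ \frac32(w(\sigma)+h(\tau))\}$.

(b) If $j<i$ and $\sigma\in I_j$, then $R(\sigma,\cdot)\succeq\nu(\sigma)\,\kappa\,(T_{ji}+h)$ on $I_i$.

(c) If $j<i$ and $\sigma\in I_i$, then $R(\sigma,\cdot)\succeq\nu(\sigma)\,(T_{ji}+w(\sigma))\,\kappa$ on $I_j$.

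**Proof:** For (b) and (c), write $T=T_{ji}=W_k$ with $j\le k<i$. The intervals $J_1^k$ and $J_2^k$ lie between $I_j$ and $J_0^i$, and $J_2^k$ lies to the right of $z_j$. We use Lemma 1 freely.

*Type 1.* Part (a) follows from $R\le D\le L(I_i)H(I_i)\le\varepsilon W_i$ and Lemma 5. By (2), both $F[e_j,o_i]$ and $G[e_j,o_i]$ are at least $T$. So in (b) we have $R(\sigma,o_i)\ge F[e_j,o_i]\ge T$, and (4) applies. In (c) we have

$$R(\sigma,e_j)\ge R(\sigma,o_i)+G[e_j,o_i]\ge w(\sigma)+T,$$

and (5) applies.

*Type 2.* In (a), if $\tau\le\sigma$, then

$$R(\sigma,\tau)\le L[\tau,\sigma]H[\tau,\sigma]\le\kappa(\tau)w(\sigma),\qquad w(\sigma)\le H(I_i)\le\varepsilon W_i.$$

If $\sigma\le\tau$, then $R(\sigma,\tau)\le\frac32\kappa(\tau)h(\tau)$ by Lemma 5, and

$$R(\sigma,\tau)\le F(I_i)\le\varepsilon L(J_1^i)W_i\le\varepsilon\kappa(\tau)W_i.$$

In (b) we have

$$R(\sigma,o_i)\ge F[e_j,o_i]\ge H(J_2^k)L(J_0^i)\ge T\kappa(o_i).$$

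Since $\kappa(o_i)-\kappa=L[o_i,\cdot]$ belongs to $\mathcal C(I_i)$, the claim follows from (4).

In (c), Lemma 1(i) at the vertex $z_j$ gives $R(\sigma,e_j)\ge H[z_j,\sigma]L[e_j,z_j]$. Hence (5) yields $R(\sigma,\cdot)\succeq H[z_j,\sigma]\,\kappa$ on $I_j$. Finally, $H[z_j,\sigma]\ge T+w(\sigma)$.

*Type 3.* In (a), if $\sigma\le\tau$, then

$$R(\sigma,\tau)\le H[\sigma,\tau]L[\sigma,\tau]\le\nu(\sigma)h(\tau),\qquad h(\tau)\le L(I_i)\le\varepsilon W_i.$$

If $\tau\le\sigma$, then $R(\sigma,\tau)\le\frac32\nu(\sigma)w(\sigma)$ by Lemma 5, and

$$R(\sigma,\tau)\le G(I_i)\le\varepsilon H(J_1^i)W_i\le\varepsilon\nu(\sigma)W_i.$$

In (b), Lemma 1(i) at $z_j$ gives $R(\sigma,o_i)\ge H[\sigma,z_j]L[z_j,o_i]\ge\nu(\sigma)T$. Also $H[\sigma,o_i]\ge\nu(\sigma)$, so (4) applies. In (c) we have

$$R(\sigma,e_j)\ge R(\sigma,o_i)+G[e_j,o_i]\ge\nu(\sigma)w(\sigma)+L(J_2^k)H(J_0^i)\ge\nu(\sigma)\big(w(\sigma)+T\big),$$

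and (5) applies. $\square$

The three types need not be distinguished any further.

### 5.3 Rescaling one row from each block

The next lemma provides the scaling factors that allow rows from different blocks to share a variable.

**Lemma 7** Let $w_1,\dots,w_K\ge0$. For $j<i$ put

$$\alpha_{ji}:=\frac{T_{ji}}{6\min\{\varepsilon W_i,\ T_{ji}+w_i\}},\qquad \gamma_{ij}:=\frac{T_{ji}+w_i}{6\varepsilon W_j}.$$

There exist $\beta_1,\dots,\beta_K>0$ such that $\beta_i\le\alpha_{ji}\beta_j$ and $\beta_j\le\gamma_{ij}\beta_i$ whenever $j<i$.

**Proof:** Put $\beta_K=1$, and suppose that $\beta_{j+1},\dots,\beta_K$ satisfy all the inequalities among themselves. We need

$$\max_{k>j}\beta_k/\alpha_{jk}\ \le\ \beta_j\ \le\ \min_{i>j}\gamma_{ij}\beta_i.$$

So it suffices to show that $\beta_k\le\gamma_{ij}\alpha_{jk}\beta_i$ for all $i,k>j$.

If $i=k$, then $\gamma_{ij}\alpha_{ji}\ge T_{ji}/(36\varepsilon W_j)\ge1$.

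If $i<k$, then $\gamma_{ij}\ge1$. The function $T\mapsto T/\min\{\varepsilon W_k,T+w_k\}$ is nondecreasing, and $T_{jk}\ge T_{ik}$. Hence $\alpha_{jk}\ge\alpha_{ik}$, and we use $\beta_k\le\alpha_{ik}\beta_i$.

If $k<i$, then

$$\gamma_{ij}\alpha_{jk}\ge\frac{T_{ki}+w_i}{6\varepsilon W_j}\cdot\frac{W_j}{6\varepsilon W_k}=6\gamma_{ik},$$

and we use $\beta_k\le\gamma_{ik}\beta_i$. $\square$

We also need a standard consequence of Auerbach's choice of a basis.

**Lemma 8** Let $U$ be a linear space of dimension at most four of functions on a finite set, and let $\Theta\ge0$ be a function on that set. There are at most nine nonnegative functions whose cone contains $\Theta-u$ for every $u\in U$ with $|u|\le\Theta/4$.

**Proof:** The set $B=\{u\in U:|u|\le\Theta\}$ is compact, convex and symmetric. Choose a basis $u_1,\dots,u_d\in B$ of its span that maximizes the absolute value of the determinant. By Cramer's rule, each element of $B$ has coordinates in $[-1,1]$. So, if $|u|\le\Theta/4$, then $u=\sum_k\eta_ku_k$ with $\sum_k|\eta_k|\le1$. Hence $\Theta-u$ is a convex combination of $\Theta$ and the functions $\Theta\pm u_k$. $\square$

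### 5.4 The factorization

**Theorem 9** Consider a family of the partition that has $K$ blocks of at most $q$ segments each. The rows of the slack matrix that are indexed by nodes in these blocks form a matrix of nonnegative rank at most $4q+30K+7$.

**Proof:** Reflection preserves $R$, so we may assume that the family is right regular. Its blocks leave at most $K+1$ gaps in $\Gamma_0$. We partition the columns according to the blocks and gaps, assigning a common endpoint to the block. A function on one part is extended by zero to the other columns. Our first generators are those of the cones $\mathcal C(\cdot)$ of the blocks and the closed gaps. There are at most $6(2K+1)$ of them.

If $K=1$, add the restriction to the block of each of the at most $4q+1$ rows. By (4) and (5) we are done. So let $K\ge2$.

Call a choice of one node $\sigma_i\in I_i$ for every $i$ a *transversal*. At most $4q+1$ transversals cover all rows under consideration. Fix one of them, and put

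$$\rho_i:=R(\sigma_i,\cdot)/\nu(\sigma_i),\qquad w_i:=w(\sigma_i).$$

Take $\beta_1,\dots,\beta_K$ from Lemma 7. For this transversal we add a single generator $\Phi$, equal to $\beta_i\rho_i$ on $I_i$ for every $i$, and equal to zero on the gaps.

It remains to generate the functions $\beta_j\rho_j-\Phi$. Such a function vanishes on $I_j$. On a gap it equals $\beta_j\rho_j$, which lies in the cone of that gap. On a block $I_i$ with $i\ne j$ it equals $\beta_j\rho_j-\beta_i\rho_i$. On this block define

$$\Theta_{ji}:=\begin{cases}\kappa\,(T_{ji}+h)&\text{if }j<i\text{ and }T_{ji}<W_i,\\ \kappa\,T_{ji}&\text{if }j<i\text{ and }T_{ji}\ge W_i,\\ \kappa\,(T_{ij}+w_j)&\text{if }j>i.\end{cases}$$

By Lemma 6(b) and (c), and because $\kappa h\in\mathcal C(I_i)$, we have $\rho_j\succeq\Theta_{ji}$ on $I_i$. We claim that

$$0\le\beta_i\rho_i\le\tfrac14\beta_j\Theta_{ji}\qquad\text{on }I_i.\tag{6}$$

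In the first case write $T=T_{ji}$. Since $1\le(T+h)/T$ and $w_i+h\le(T+w_i)(T+h)/T$, Lemma 6(a) gives

$$\rho_i\le\frac{3\min\{\varepsilon W_i,\ T+w_i\}}{2T}\,\Theta_{ji}=\frac{\Theta_{ji}}{4\alpha_{ji}}.$$

In the second case the minimum in the definition of $\alpha_{ji}$ is $\varepsilon W_i$, so $\rho_i\le\varepsilon W_i\kappa=\Theta_{ji}/(6\alpha_{ji})$. In the third case $\rho_i\le\varepsilon W_i\kappa=\Theta_{ji}/(6\gamma_{ji})$. In all cases Lemma 7 yields (6).

On $I_i$ we now write

$$\beta_j\rho_j-\beta_i\rho_i=\beta_j\big(\rho_j-\Theta_{ji}\big)+\beta_j\Big(\Theta_{ji}-\frac{\beta_i}{\beta_j}\rho_i\Big).$$

The first term lies in $\mathcal C(I_i)$. By Lemma 1(iii), $\rho_i$ belongs to the space $U$ spanned by $1,\lambda,v,t$, which is the same for all transversals. By (6) and Lemma 8, the second term lies in a cone with nine nonnegative generators. This cone depends only on $i$ and on $\Theta_{ji}$ up to a positive factor.

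Finally we count these cones over all transversals. In the second and third cases $\Theta_{ji}$ is a multiple of $\kappa$, which gives one cone per block. In the first case it is determined by $i$ and $T_{ji}$. Choose $k$ with $j\le k<i$ and $W_k=T_{ji}$. Then $i$ is the first index after $k$ with $W_i>W_k$. So $k$ determines both $i$ and $T_{ji}$, and the first case gives at most $K$ cones in all.

The total number of generators is at most $6(2K+1)+(4q+1)+18K=4q+30K+7$. $\square$

## 6 The Size of Parametric Linear and Quadratic Programs

### 6.1 Perturbation of the right-hand side

We can now prove the main result.

**Theorem 10** There is an absolute constant $C$ such that every convex piecewise quadratic function $f$ of one variable with $N$ pieces has a representation

$$f(\lambda)=\min\left\{c^Tx+\tfrac12x_1^2\;:\;Ax=b+\lambda\Delta b,\ x\ge0\right\},\qquad\lambda\in\mathbb R,$$

with real data and at most $C\sqrt N$ variables. If $f$ is piecewise linear, there is such a representation without the term $\frac12x_1^2$.

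**Proof:** If $M<4$, place at most one tooth on each segment. The slack matrix then has bounded size. Otherwise use the partition of Lemma 4 and the folding function of Section 5.1. Every node lies in a block. Summing the bound of Theorem 9 over the families shows that the slack matrix has nonnegative rank $O(\sqrt M)=O(\sqrt N)$. In both cases Lemma 2 completes the proof. $\square$

The order of magnitude cannot be improved, even if $Q$ is allowed to have arbitrary rank. The argument is adapted from [4].

**Theorem 11** Suppose that a convex piecewise quadratic function has $k$ breakpoints that are algebraically independent over $\mathbb Q$. Then every program $(QP_\lambda)$ that realizes it has $n\ge\sqrt{k/5}$ variables.

**Proof:** Since $A$ has at most $n$ rows, the data $A,b,\Delta b,c,Q$ consist of at most $n^2+3n+n(n+1)/2\le5n^2$ real numbers. Let $\mathbb K$ be the field that they generate. Being a breakpoint of the optimal value function is expressed by a first-order formula over the reals with parameters in $\mathbb K$. By the Tarski–Seidenberg theorem, the set of breakpoints is described by polynomial inequalities with coefficients in $\mathbb K$. This set is finite, so its elements are algebraic over $\mathbb K$. Comparing transcendence degrees gives $k\le5n^2$. $\square$

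Almost every choice of $N-1$ breakpoints is algebraically independent. For every function with $N$ pieces and such breakpoints, the least number of variables is therefore $\Theta(\sqrt N)$.

### 6.2 Perturbation of the objective

The corresponding result for a parameter in the objective follows by conjugation.

**Theorem 12** Let $-g$ be a convex piecewise quadratic function of one variable with $N$ pieces. Then

$$g(\mu)=\inf\left\{(c+\mu\Delta c)^Tx+\tfrac12x_1^2\;:\;Ax=b,\ x\ge0\right\},\qquad\mu\in\mathbb R,$$

for a program with real data and $O(\sqrt N)$ variables. If $g$ is piecewise linear, a linear program suffices. If $g$ has $k$ algebraically independent breakpoints, then $\sqrt{k/5}$ variables are necessary, for any positive semidefinite quadratic term.

**Proof:** The case where $g$ is affine on all of $\mathbb R$ is trivial. Otherwise let $f$ be the convex conjugate of $-g$. The graph of $\partial f$ is that of $\partial(-g)$ with the coordinates interchanged. So $f$ is convex piecewise quadratic with $O(N)$ pieces, and it is piecewise linear if $g$ is. Moreover,

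$$g(\mu)=\inf_\lambda\{f(\lambda)-\mu\lambda\}.$$

Insert the program of Theorem 10, and write $\lambda$ as a difference of two new nonnegative variables. The lower bound is proved as in Theorem 11. $\square$

### 6.3 Polygons

**Corollary 13** Every convex polygon with $N$ vertices is a linear image of a polyhedron defined by linear equations and $O(\sqrt N)$ linear inequalities.

**Proof:** The polygon has the form $\{(\lambda,\theta):f_1(\lambda)\le\theta\le-f_2(\lambda)\}$, where $f_1$ and $f_2$ are convex and piecewise linear with at most $N$ pieces. By Theorem 10, the condition $f_1(\lambda)\le\theta$ holds if and only if a system

$$Ax=b+\lambda\Delta b,\qquad x\ge0,\qquad c^Tx\le\theta$$

with $O(\sqrt N)$ variables has a solution. The condition $f_2(\lambda)\le-\theta$ is treated in the same way. $\square$

Together with the lower bound of [4], this shows that the largest extension complexity of an $N$-gon is $\Theta(\sqrt N)$.

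## 7 Summary and Conclusions

The known description of one-parameter optimal value functions as convex piecewise linear or piecewise quadratic functions has a sharp quantitative converse. Programs with $n$ variables realize every such function with up to a constant times $n^2$ pieces, and no higher order is possible. Quadratic pieces need the same order of variables as linear ones, and one squared variable accounts for all their curvatures.

The constant in Theorem 10 comes from Ramsey's theorem and is very large. We have not estimated the bit size or the conditioning of the data. Our programs also use up to $O(\sqrt N)$ equality constraints. The portfolio model of Markowitz [7] has only two, and its objective has no linear term. We leave open whether every smooth efficient frontier with $N$ arcs can be generated by $O(\sqrt N)$ assets.
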